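# A Sharp Gaussian Threshold for Function-Space Diffusion Models of Steadily Forced Navier–Stokes Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The function-space diffusion models of Lim et al. (2023) define the score through a density of the noisy data with respect to a Gaussian measure. The density is obtained by assuming that the data lie in the Cameron–Martin space of the noise. We determine exactly how far this assumption can be relaxed for their Navier–Stokes data: the vorticity at a fixed time of a flow on the two-dimensional torus, started from rest and driven by a time-independent Matérn Gaussian force. We allow any positive viscosity, dissipation $(-\Delta)^{\beta/2}$ with $1<\beta\le2$, and trace-class Matérn noise that is $g\ge0$ derivatives rougher than the data. The Cameron–Martin assumption holds exactly when $g>1$. We prove that the noisy law is equivalent to an explicit Gaussian measure whenever $\beta+g>3/2$. If $\beta+g\le3/2$, it is singular to every Gaussian measure, one noisy sample determines the clean flow up to sign, and the exact denoisers do not determine the data distribution. Without noise, the data have a density with respect to a Gaussian measure if and only if $\beta>3/2$. This includes the usual Navier–Stokes equation, for which zero-shot super-resolution is therefore possible in total variation.

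## 1 Introduction

Diffusion models on function spaces aim to generate fields, such as solutions of partial differential equations, in a way that remains meaningful as the grid is refined. In infinite dimensions the role of Lebesgue measure is played by a Gaussian reference measure. Two measures on a function space are typically singular, so the existence of a density has to be proved.

The denoising diffusion operators of Lim et al. (2023) secure a density by making the noise much rougher than the data. For Matérn noise in two dimensions, their condition requires a gap of more than one derivative. The smallest scales of a noisy sample then consist almost entirely of noise, however low the noise level. They suggest adapting the covariance to the data as future work. Pidstrigach et al. (2024) also study the opposite regime, in which the data already have a density with respect to a Gaussian. This is natural for a Bayesian posterior, but it is unclear whether the output of a nonlinear PDE has such a density.

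**In this work**, we settle these questions for the Navier–Stokes data of Lim et al. The answer depends on a competition between dissipation and the transport of small scales by large ones. To first order, transport rotates the high Fourier modes, and a rotation is invisible to a Gaussian measure. To second order, it lowers their variance by an amount that depends on the large-scale velocity. A Gaussian reference measure exists exactly when this second effect is too weak to detect.

All results concern flows on $\mathbb T^2$ that start from rest and are driven by a time-independent Matérn force, with dissipation of order $\beta\in(1,2]$. Our contributions are as follows.

1. We prove that the data are absolutely continuous with respect to a Gaussian Stokes law if $\beta>3/2$, at every positive viscosity and time. If $\beta\le3/2$, they are singular to every Gaussian measure (Theorem 1).
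2. For Matérn noise with regularity gap $g\ge0$, we prove that the noisy data admit a Gaussian reference measure exactly when $\beta+g>3/2$ (Theorem 2). The noise measure itself can serve as the reference exactly when $g>1/2$ (Corollary 3).
3. We show that the same line $\beta+g=3/2$ decides whether the denoiser identifies the data law among its bounded reweightings (Theorem 4).
4. We show that appending Gaussian Stokes modes to low-resolution data recovers the continuum law in total variation, in the limit of increasing resolution, exactly when $\beta>3/2$ (Corollary 5).

## 2 Related Works

Diffusion models on Hilbert spaces were introduced by Kerrigan et al. (2022), Lim et al. (2023) and Pidstrigach et al. (2024), among others. The two common hypotheses, Cameron–Martin support and a density with respect to a Gaussian, are compared by Pieper-Sethmacher and Paulin (2026). Baldassari et al. (2026) prove dimension-uniform guarantees for annealed Langevin dynamics on Gaussian mixtures. These works start from assumptions on the data measure, whereas we derive its measure class from the equation that generates it.

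Agrachev et al. (2007) use analyticity of the solution map to show that finite-dimensional projections of randomly forced Navier–Stokes flows have densities. Their forces may be piecewise constant in time. Our nondegeneracy argument follows theirs, but our conclusions concern the law of the whole field.

The closest result is that of Coe, Hairer and Tolomeo (2025), for forces that are *white in time*. Extending the hyperviscous result of Mattingly and Suidan (2005), they prove equivalence to a Gaussian measure for $\beta\in(4/3,2]$ and sufficiently regular forces. The idea that skew-symmetry of transport and a commutator estimate can overcome the failure of a direct change of measure is theirs. Their proof uses Girsanov's theorem and the Markov property in time, and neither is available for a force that is sampled once and frozen. The answer is also different: for $4/3<\beta\le3/2$ their law is equivalent to a Gaussian, while ours is singular to all Gaussians.

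Hairer, Kusuoka and Nagoji (2024) prove singularity for a class of stochastic PDEs by exhibiting a separating statistic, a strategy we share. Nikov and Tolomeo (2026) prove that the Navier–Stokes and heat flows carry Gaussian initial data to mutually singular laws. Our statistic measures the sweeping of small scales by large ones, an effect familiar in turbulence (Tennekes, 1975). For Gaussian data, the threshold $g>1/2$ in Corollary 3 is classical and follows from the Feldman–Hájek theorem; see Cheridito (2001) for a one-dimensional analogue.

## 3 Background: Densities and Denoising

Let $u\sim\mu$ be data in a separable Hilbert space $H$, and let $\eta\sim\mu_0=N(0,C)$ be independent noise. Write $v=u+\eta$, and let $\nu=\mu*\mu_0$ be its law. Theorem 1 of Lim et al. (2023) states that
$$
\mu\big(C^{1/2}(H)\big)=1\quad\Longrightarrow\quad\nu\sim\mu_0 .\tag{1}
$$
Between measures, $\sim$, $\ll$ and $\perp$ denote equivalence, absolute continuity and singularity.

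Their score is the derivative of $\log(d\nu/d\mu_0)$. It is trained through the loss $\mathbb E\|u-G(v)\|^2$, whose minimizer over measurable maps $G$ is the *denoiser*
$$
m(v)=\mathbb E[u\mid v].
$$
Their Langevin sampler has drift $-v+m(v)$. The denoiser exists for all square-integrable data. Outside the hypothesis of (1), there are therefore two questions: whether $\nu$ has a density with respect to some Gaussian, and whether $m$ still determines $\mu$.

## 4 Gaussian Reference Measures for Navier–Stokes Data

Let $H$ be the space of real mean-zero functions in $L^2(\mathbb T^2)$, and put $\Lambda=(-\Delta)^{1/2}$. The velocity of a vorticity $\omega$ is $U[\omega]=\nabla^\perp\Lambda^{-2}\omega$. Fix $\epsilon,T>0$ and $\beta\in(1,2]$, and consider
$$
\partial_t\omega+U[\omega]\cdot\nabla\omega+\epsilon\Lambda^\beta\omega=f,\qquad\omega(0)=0,\qquad f\sim N\big(0,\sigma_1^2(-\Delta+\tau_1^2)^{-\alpha_1}\big).\tag{2}
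$$
The data are $u=\omega(T)$, with law $\mu$. The noise covariance is $C=\sigma_2^2(-\Delta+\tau_2^2)^{-\alpha_2}$. Throughout, $\sigma_i>0$, $\tau_i\ge0$ and $\alpha_i>1$, so both covariances are trace class. There is no smallness assumption.

Define
$$
s=\alpha_1+\beta,\qquad Q=(\sigma_1/\epsilon)^2\Lambda^{-2s},\qquad\gamma=N(0,Q),\qquad g=s-\alpha_2,\qquad g_+=\max(g,0).
$$
The measure $\gamma$ is equivalent to the law of the steady Stokes solution $(\epsilon\Lambda^\beta)^{-1}f$. The gap $g$ is the number of derivatives by which the noise is rougher than the data.

### 4.1 Clean data

**Theorem 1 (Gaussian Density).**

1. If $\beta>3/2$, then $\mu\ll\gamma$.
2. If $\beta\le3/2$, then $\mu$ is singular to every Gaussian measure on $H$.

Here and below, "every Gaussian measure" allows any mean and any covariance. The proofs of all results in this section are in Appendix C.

To see where the threshold comes from, freeze the large-scale velocity at a constant $U$. A high Fourier mode then satisfies
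$$
u_k\approx\frac{1}{1+ia_k}\cdot\frac{f_k}{\epsilon|k|^\beta},\qquad a_k=\frac{U\cdot k}{\epsilon|k|^\beta}.
$$
The sum $\sum_ka_k^2$ diverges even for $\beta=2$, which obstructs a direct Cameron–Martin argument. However, the variance changes only by the factor $(1+a_k^2)^{-1}$, and $\sum_ka_k^4$ converges exactly when $\beta>3/2$.

In the actual flow, $U$ varies in space and depends on every mode of $f$. The proof deals with this by ordering the modes into dyadic shells, and replacing the velocity acting on each shell by one computed from the lower shells.

### 4.2 Noisy data

**Theorem 2 (Sharp Measure Equivalence).**

1. If $\beta+g_+>3/2$, then $\nu\sim N(0,Q+C)$.
2. If $\beta+g_+\le3/2$, then $\nu$ is singular to every Gaussian measure on $H$. Moreover, there is a Borel map $\mathcal R:H\to H$ with $\mathcal R(u+\eta)\in\{u,-u\}$ almost surely.

The second part holds for arbitrarily large $\sigma_2$. It also covers noise that is strictly rougher than the data, as long as $g\le3/2-\beta$. The next statement locates the hypothesis and the conclusion of (1).

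**Corollary 3 (The Noise as Reference Measure).** For every $\beta\in(1,2]$:

1. $\mu(C^{1/2}(H))$ equals $1$ if $g>1$, and $0$ otherwise.
2. $\nu\sim\mu_0$ if $g>1/2$, and $\nu\perp\mu_0$ otherwise.
3. $\nu\perp\mu$ whenever $g>0$.

### 4.3 What denoising identifies

A *reweighting* of $\mu$ is a probability measure $\mu'=\varphi\mu$ with bounded density $\varphi$. It is *even* if $\varphi(u)=\varphi(-u)$.

**Theorem 4 (Identifiability).** Let $m$ be the denoiser of $\mu$.

1. If $\beta+g_+>3/2$, the only reweighting for which $m$ is a denoiser is $\mu$ itself.
2. If $\beta+g_+\le3/2$, then, for every $\sigma_2>0$, $m$ is a denoiser for every even reweighting.

In the second case, condition the data on having kinetic energy below its median, or above it. The same maps minimize the denoising loss for both datasets at every noise level. A sampler given those maps produces the same output for both. Thus no guarantee of accurate sampling can follow from optimality of the loss alone.

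### 4.4 Super-resolution in total variation

Let $P_j$ project onto the modes $|k|<2^j$, and let $w'\sim\gamma$ be independent of $u$. Let $\mu^{(j)}$ be the law of $P_ju+(I-P_j)w'$.

**Corollary 5 (Super-Resolution).**

1. If $\beta>3/2$, then $\mathrm{TV}(\mu^{(j)},\mu)\to0$. Also, the law of $\sqrt a\,u+\sqrt{1-a}\,w'$ converges in total variation to $\mu$ as $a\uparrow1$, and to $\gamma$ as $a\downarrow0$.
2. If $\beta\le3/2$, then $\mathrm{TV}(\mu^{(j)},\mu)=1$ for every $j$.

Suppose $\beta>3/2$, and take a model that is accurate in total variation at one sufficiently fine resolution. After Gaussian Stokes modes are appended, it is accurate for every event concerning the continuum field, and hence on every finer grid. In contrast, under the hypothesis of (1), Corollary 3 gives $\mathrm{TV}(\nu,\mu)=1$ at every noise level.

## 5 The Navier–Stokes Benchmark

Section 5.2 of Lim et al. (2023), following de Hoop et al. (2022), uses $\beta=2$ and $\alpha_1=4$, so $s=6$. The results above give the following classification.

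| Noise exponent | Cameron–Martin assumption | $\nu\sim\mu_0$ | $\nu\sim N(0,Q+C)$ |
|---|---|---|---|
| $1<\alpha_2<5$ | holds | yes | yes |
| $5\le\alpha_2<11/2$ | fails | yes | yes |
| $\alpha_2\ge11/2$ | fails | no | yes |

Their experiment has $\alpha_2=3/2$ and lies in the first row. Their Appendices F.3.1 and J.2 indicate that the Cameron–Martin assumption holds for every $\alpha_2>1$. For a random force, this must be restricted to $\alpha_2<5$. Once the reference measure is adapted to the data, however, no regularity gap is needed at all.

## 6 Discussion and Conclusions

For the flows (2) with Matérn noise, the line $\beta+g_+=3/2$ separates two regimes. Above it, a Gaussian reference measure exists and the denoiser identifies the data among their reweightings. On and below it, both properties fail. The usual Navier–Stokes equation lies above the line even without noise.

Several questions remain. We do not prove $\gamma\ll\mu$, which would require almost every field to be reachable at time $T$ with a constant force. We give no rate in Corollary 5, and the resolution it requires may be large at small viscosity. We also do not prove the regularity of the density that convergence theorems for particular samplers assume.

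## Appendix A. Notation and Standard Results

We take $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ with normalized measure. Another side length only changes constants. Put $L=\epsilon\Lambda^\beta$ and $\rho=\beta-1\in(0,1]$. The threshold in Theorem 2 is then $\rho+g_+=1/2$.

**Normalization.** Parametrize the force by $w=L^{-1}f$. The Fourier variances of $w$ are those of $\gamma$ multiplied by $1+O(|k|^{-2})$, so the law of $w$ is equivalent to $\gamma$. Theorems 1 and 2 and Corollary 3 depend only on the null sets of the law of $(w,\eta)$, so in proving them we take $w\sim\gamma$. With $\kappa=\sigma_1/\epsilon$, the substitution $\omega(t)\mapsto\kappa^{-1}\omega(t/\kappa)$ changes only $\epsilon,T,\sigma_1,\sigma_2$, and lets us assume $Q=\Lambda^{-2s}$.

**Spaces.** For $a=\sum_{k\ne0}a_ke^{ik\cdot x}$, let $\|a\|_t=\sup_k|k|^t|a_k|$, and let $Y^t$ be the corresponding complex Banach space. Sobolev spaces are denoted $H^t$. For a vector field, put $\|U\|_W=\sum_p|U_p|$.

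Fix $0<\delta<\min(1/4,\alpha_1-1)$, to be decreased where indicated, and put $r=s-\delta$. Then $r>\beta+1>2$. Let $X_{\mathbb C}$ be the closure of the trigonometric polynomials in $Y^r$, and let $X$ consist of its real-valued elements. Then $\gamma(X)=1$, the Cameron–Martin space of $\gamma$ is $H^s$, and $Y^{r+\rho}$ embeds compactly in $X_{\mathbb C}$.

**Shells.** Let $I_j=\{k\in\mathbb Z^2:2^j\le|k|<2^{j+1}\}$, so $|I_j|\asymp4^j$, and let $\Pi_j=P_{j+1}-P_j$. On a shell, $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ are the $\ell^1,\ell^2,\ell^\infty$ norms of the Fourier coefficients. Constants in $\lesssim$ never depend on $j$ or $k$. In almost-sure bounds they may depend on the sample.

Besides the Cameron–Martin and Feldman–Hájek theorems, we use three standard results.

**(R) Ramer's theorem** (Ramer, 1974; Bogachev, 1998, Chapter 6). Let $I+K$ be a $C^1$ diffeomorphism between open subsets of $X$, and suppose $K$ is $C^1$ as a map into $H^s$. Then $I+K$ and its inverse preserve $\gamma$-null sets. The usual Hilbert–Schmidt hypothesis is automatic here: restriction to $H^s$ maps bounded operators $X\to H^s$ continuously into the Hilbert–Schmidt operators.

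**(Z) Zero–one law** (Bogachev, 1998, Section 2.5). Under a Gaussian measure, a measurable function that is almost surely invariant under each Cameron–Martin shift is almost surely constant.

**(H) Holomorphy.** A locally bounded map from an open subset of a complex Banach space into another such space is holomorphic if its compositions with a norming family of functionals are holomorphic. We always use finite combinations of Fourier coefficients.

## Appendix B. The Solution Map

### B.1 Analyticity

Let $B(a,b)=U[a]\cdot\nabla b$. Since $U[a]$ is divergence free,
$$
|B(a,b)_k|\le|k|\sum_{p+q=k}|p|^{-1}|a_p||b_q|.
$$
The larger of $|p|,|q|$ is at least $|k|/2$. Splitting the sum according to which is larger, and using $r>2$, gives
$$
\|B(a,b)\|_{t-1}+\|B(b,a)\|_{t-1}\lesssim\|a\|_t\|b\|_r\quad(0\le t\le r),\qquad\|B(a,a)\|_{r-1}\lesssim\|U[a]\|_W\|a\|_r.\tag{3}
$$

The next lemma combines Fourier estimates of the kind used by Mattingly and Sinai (1999) with the time-rescaling device of Angenent (1990).

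**Lemma 6.** For each $w\in X$, equation (2) with $f=Lw$ has a unique solution in $C([0,T];X)$. The map $F(w)=\omega(T)$ extends holomorphically to an open set $O\subset X_{\mathbb C}$ containing $X$, and has the following properties.

(a) There is a holomorphic map $Z:O\to X_{\mathbb C}$ such that
$$
F(w)+L^{-1}B(F(w),F(w))=w-L^{-1}Z(w).\tag{4}
$$

(b) $F-I$ is holomorphic into $Y^{r+\rho}$, $F(0)=0$, and $DF(0)=I-e^{-TL}$.

(c) Every $w_0\in X$ is the center of a ball $V\subset O$, with $P_jV\subset O$ for all $j$, on which $F$ and $Z$ are bounded and
$$
\|F(w)-F(P_jw)\|_{r-1}\lesssim2^{-j}.
$$

*Proof.* For $\operatorname{Re}\lambda>0$, consider the following equation in $C([0,1];X_{\mathbb C})$:
$$
\omega(t)=(I-e^{-\lambda tL})w-\lambda\int_0^te^{-\lambda(t-t')L}B(\omega(t'),\omega(t'))\,dt'.\tag{5}
$$
For real $\lambda$, this is (2) on $[0,\lambda]$ with time rescaled. Estimating each coefficient gives, locally uniformly in $\lambda$ and for any real $r'$,
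$$
\|e^{-\lambda tL}b\|_{r'}\lesssim t^{-1/\beta}\|b\|_{r'-1},\qquad\Big\|\int_0^te^{-\lambda(t-t')L}b(t')\,dt'\Big\|_{r+\rho}\lesssim\sup_{t'}\|b(t')\|_{r-1}.\tag{6}
$$
By (3), (6) and (H), the right side of (5) is holomorphic in $(\lambda,w,\omega)$. Its derivative in $\omega$ is a Volterra operator with the integrable kernel bound $(t-t')^{-1/\beta}$, so it has spectral radius zero. The same bound gives uniqueness. By the implicit function theorem, the set of $(\lambda,w)$ for which (5) is solvable is open, and the solution is holomorphic on it.

For real $w$, the contraction principle gives a local solution of (2), which continues as long as $\|\omega\|_r$ stays bounded. Since $r-\beta>1$, every term of (2) lies in $L^2$. Testing against $\omega$ gives $\|\omega(t)\|_{L^2}\le E:=T\|f\|_{L^2}$.

Let $M=\max(2,\sup_t\|\omega(t)\|_r)$, the supremum being over a compact interval of existence. Splitting the sum at $|p|=M$ gives $\|U[\omega]\|_W\lesssim(1+E)\sqrt{\log M}$. Use the $L^2$ bound for $|k|\le K$, and use (3) and (6) for $|k|>K$. This gives
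$$
M\lesssim1+\|w\|_r+EK^r+K^{-\rho}(1+E)M\sqrt{\log M}.
$$
With $K=M^{1/(2r)}$, the right side is sublinear in $M$. Hence $M$ is bounded and the solution reaches time $T$.

Let $O$ be the set of $w$ for which (5) is solvable at $\lambda=T$. Let $F(w)$ be the value of $\omega(1)$ at $\lambda=T$, and let $Z(w)$ be its derivative in $\lambda$ there. The equation for each coefficient reads $Z=Lw-LF-B(F,F)$, which proves (a). Part (b) follows from (5), (6) and (H).

For (c), the set $\{w_0\}\cup\{P_jw_0:j\ge0\}$ is compact in $X$. The solution and $Z$ are therefore defined and bounded within some fixed distance of this set. Take that distance as the radius of $V$, and note that each $P_j$ is a contraction. By (3) and (6), the difference $d$ of the solutions for $w$ and $P_jw$ satisfies
$$
\|d(t)\|_{r-1}\lesssim2^{-j}+\int_0^t(t-t')^{-1/\beta}\|d(t')\|_{r-1}\,dt'.
$$
Iterating this inequality proves (c). ∎

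### B.2 Nondegeneracy

Let $\mathcal L\subset\mathbb T^2$ be the union of the horizontal and vertical circles whose fixed coordinate is rational. It is dense and path connected.

**Lemma 7.** Let $w\sim\gamma$ and $U=U[F(w)]$.

(a) $DF(w)$ is almost surely invertible on $X$.

(b) The law of $\|U\|_{L^2}^2$ has no atoms.

(c) Almost surely, $U$ has no zero on $\mathcal L$.

*Proof.* First, a real analytic function on a connected open subset of $X$ either vanishes identically or has a $\gamma$-null zero set. Indeed, if it is not identically zero, then at each zero some partial derivative along finitely many real Fourier modes is nonzero. The zero set is thus covered by countably many sets $\{\psi=0,\ \partial_e\psi\ne0\}$, where $\psi$ is a partial derivative and $e$ is a mode. Each such set meets every line parallel to $e$ in a countable set, so it is null by Fubini's theorem.

This proves (b), because $w\mapsto\|U[F(w)]\|_{L^2}^2$ is analytic and, by Lemma 6(b), nonconstant.

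For (a), write $DF=I-K$, where $K(w)$ is compact by Lemma 6(b). Since $DF(0)$ is invertible, the analytic Fredholm theorem applied to $t\mapsto DF(tw)$ shows that $DF$ is invertible on a dense subset of $X$. On a small ball around any point, choose $j$ with $\|(I-P_j)K(w)\|<1/2$. There $DF(w)$ is invertible exactly when
$$
\det\Big(I-P_jK(w)\big(I-(I-P_j)K(w)\big)^{-1}\Big)\Big|_{P_jX}\ne0 .
$$
This determinant is analytic and not identically zero. Countably many such balls cover $X$, which proves (a).

For (c), fix one of the circles, parametrized by $x(t)$, and put $\Psi(t,w)=U[F(w)](x(t))\in\mathbb R^2$. This map is $C^1$ because $r>2$. If $DF(w)$ is invertible, then $D_w\Psi(t,w)$ is onto. So $\det(\partial_e\Psi,\partial_{e'}\Psi)\ne0$ at $(t,w)$ for some pair of real Fourier modes $e,e'$.

Fix such a pair, and fix all other coordinates of $w$. By the implicit function theorem, the zeros of $\Psi$ at which this determinant is nonzero project onto countably many $C^1$ curves in the $(e,e')$-plane. These curves have zero area. Fubini's theorem and a countable union over pairs and circles prove (c). ∎

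### B.3 A normal form

For a divergence-free field $U$, define an operator on the $j$-th shell by
$$
A_j[U]=\epsilon^{-1}\Pi_j\Lambda^{-\beta/2}(U\cdot\nabla)\Lambda^{-\beta/2}\Pi_j,\qquad A_j[U]_{k,q}=\frac{i\,U_{k-q}\cdot q}{\epsilon\,|k|^{\beta/2}|q|^{\beta/2}}.
$$
Bounding row and column sums gives
$$
\|A_j[U]\|\lesssim2^{-j\rho}\|U\|_W\quad\text{on }\ell^1,\ \ell^2\text{ and }\ell^\infty.\tag{7}
$$
For real $U$, this operator is skew-symmetric on the real functions in the shell. Set
$$
\xi_j=\Pi_j\Lambda^sw,\qquad\zeta_j=\Pi_j\Lambda^sF(w),\qquad U^j=U[F(P_jw)],\qquad A_j=A_j[U^j].
$$
Under $\gamma$, the $\xi_j$ are independent standard Gaussian vectors. The operator $A_j$ depends only on $\xi_0,\dots,\xi_{j-1}$.

**Proposition 8.** We have $(I+A_j)\zeta_j=\xi_j+R_j$, where, uniformly on each ball $V$ of Lemma 6(c), $\|U^j\|_W\lesssim1$ and
$$
|R_j|_\infty\lesssim2^{j(\delta-\rho)},\qquad|R_j|_1\lesssim2^{j(1+\delta-\rho)},\qquad|R_j|_2\lesssim2^{j(1/2+\delta-\rho)}.\tag{8}
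$$

*Proof.* Write $u=F(w)$ and $U=U[u]$. Then $|u_p|\lesssim|p|^{-r}$, $|U_p|=|u_p|/|p|$ and $|\zeta_j|_\infty\lesssim2^{j\delta}$. Lemma 6(c) gives
$$
\|U-U^j\|_W\lesssim2^{-j}.\tag{9}
$$
Applying $\Pi_j\Lambda^s$ to (4) yields
$$
R_j=-\Pi_j\Lambda^sL^{-1}Z+A_j[U^j-U]\zeta_j-e_j,\qquad e_j=\Pi_j\Lambda^sL^{-1}B(u,u)-A_j[U]\zeta_j.
$$
Call a term *negligible* if all its coefficients are $O(2^{j(\delta-\beta)})$. Since $|I_j|\asymp4^j$, a negligible term satisfies (8). The first two terms of $R_j$ are negligible, by Lemma 6(c), (7) and (9).

By (3) and (7), both parts of $e_j$ satisfy the $\ell^\infty$ bound in (8). For the $\ell^1$ bound, use $U_p\cdot p=0$ to write, for $k\in I_j$,
$$
(e_j)_k=\frac i\epsilon\sum_{p+q=k}(U_p\cdot k)\,u_q\Big(|k|^{s-\beta}-\mathbf 1_{q\in I_j}|k|^{-\beta/2}|q|^{s-\beta/2}\Big).
$$
Split the sum into three ranges.

- If $|p|>|k|/2$, then $|U_p|\lesssim2^{-j(r+1)}$ and the bracket is $O(2^{j(s-\beta)})$. Since $\sum_q|u_q|\lesssim1$, this part is negligible.
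- If $|p|\le|k|/2$ and $q\in I_j$, the bracket is $O(|p|2^{j(s-\beta-1)})$ and $|u_q|\lesssim2^{-jr}$. Since $\sum_p|p||U_p|\lesssim1$, this part is negligible.
- If $|p|\le|k|/2$ and $q\notin I_j$, the summand is $O(|U_p|2^{j(\delta-\rho)})$. For fixed $p$, the point $k$ lies within distance $|p|$ of a boundary circle of the shell, and there are $O(|p|2^j)$ such lattice points. This part therefore has $\ell^1$ norm $\lesssim2^{j(1+\delta-\rho)}\sum_p|p||U_p|$.

This proves the $\ell^1$ bound. The $\ell^2$ bound follows from $|R_j|_2^2\le|R_j|_1|R_j|_\infty$. ∎

For real $w$, the operator $I+A_j$ is invertible and its inverse is an $\ell^2$ contraction. Thus
$$
\zeta_j=(I+A_j)^{-1}\xi_j+\widetilde R_j,\qquad\widetilde R_j=(I+A_j)^{-1}R_j.\tag{10}
$$
By (7), $\widetilde R_j$ also satisfies (8), with constants depending on $w$.

## Appendix C. Proofs of Theorems

For $v\in H$, write $y_j=\Pi_j\Lambda^sv$. Let $\eta_j=\Pi_j\Lambda^s\eta$. Its covariance $D_j$ is diagonal, with eigenvalues $\asymp2^{2jg}$. When $v=u+\eta$, (10) gives
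$$
y_j=\widetilde y_j+\widetilde R_j,\qquad\widetilde y_j=(I+A_j)^{-1}\xi_j+\eta_j.
$$
Let $\mathcal F_j=\sigma(\xi_i,\eta_i:i<j)$. Since $A_j$ is $\mathcal F_j$-measurable and skew-symmetric,
$$
\widetilde y_j\mid\mathcal F_j\ \sim\ N(0,\Sigma_j),\qquad\Sigma_j=(I-A_j^2)^{-1}+D_j\preceq I+D_j.\tag{11}
$$

### C.1 Absolute continuity of the data

*Proof of Theorem 1(1).* Here $\rho>1/2$, and we take $\delta<\rho-1/2$. Define $\Theta$ by
$$
\Pi_j\Lambda^s\Theta(w)=e^{-A_j}\xi_j.
$$
For real $w$, the operator $e^{-A_j}$ is orthogonal and depends only on the lower shells. Given those shells, $e^{-A_j}\xi_j$ is standard Gaussian. Hence $\Theta$ preserves $\gamma$. This is an adapted rotation in the sense of Üstünel and Zakai (2000), with frequency in the role of time.

Fix $w_0\in X$ with $DF(w_0)$ invertible, and take the ball $V$ of Lemma 6(c). By (7) and (H), $\Theta-I$ is holomorphic from $V$ into $Y^{r+\rho}$. So $D\Theta(w_0)$ is a compact perturbation of the identity. It is also injective: if $j$ is the first shell on which $h$ is nonzero, then
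$$
\Pi_j\Lambda^sD\Theta(w_0)h=e^{-A_j}\Pi_j\Lambda^sh\ne0.
$$
Thus $D\Theta(w_0)$ is invertible, and both $\Theta$ and $F$ are diffeomorphisms on some real neighborhood $V'\subset V$ of $w_0$.

By Proposition 8,
$$
\zeta_j-e^{-A_j}\xi_j=\big(I-e^{-A_j}(I+A_j)\big)\zeta_j+e^{-A_j}R_j.
$$
The first-order terms in $A_j$ cancel. Uniformly on $V$, the $\ell^2$ norm of this expression is therefore
$$
\lesssim2^{-2j\rho}2^{j(1+\delta)}+2^{j(1/2+\delta-\rho)}\lesssim2^{j(1/2+\delta-\rho)},
$$
which is summable in $j$. By (H), $F-\Theta$ is holomorphic from $V$ into the complexification of $H^s$.

On $V'$ we can now write $F=(I+K)\circ\Theta$, where $K=(F-\Theta)\circ\Theta^{-1}$ satisfies the hypotheses of (R). If $N$ is a $\gamma$-null Borel set, then $(I+K)^{-1}(N)$ is null. Since $\Theta$ preserves $\gamma$, the set $V'\cap F^{-1}(N)$ is null too. By Lemma 7(a), countably many such neighborhoods cover a set of full measure. Hence $\mu(N)=0$. ∎

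### C.2 Equivalence above the threshold

*Proof of Theorem 2(1).* Put $\Gamma=N(0,Q+C)=\gamma*\mu_0$. We first show $\nu\ll\Gamma$. If $\rho>1/2$, this follows from Theorem 1(1) by convolution.

Otherwise $g>0$ and $\rho+g>1/2$, and we take $\delta<\rho+g-1/2$. Define $\widetilde u$ by $\Pi_j\Lambda^s\widetilde u=(I+A_j)^{-1}\xi_j$. By (8) and (10),
$$
\|u-\widetilde u\|_{H^{\alpha_2}}^2\lesssim\sum_j2^{-2jg}|\widetilde R_j|_2^2<\infty.
$$
Conditionally on $w$, the Cameron–Martin theorem shows that $u+\eta$ and $\widetilde u+\eta$ have equivalent laws. The same then holds unconditionally.

Define $\widetilde u^M$ by replacing $A_j$ with $A_j\mathbf 1\{\|U^j\|_W\le M\}$. Since $\sup_j\|U^j\|_W<\infty$, we have $\mathbb P(\widetilde u^M=\widetilde u)\to1$. It therefore suffices to show that $\widetilde u^M+\eta$ has finite relative entropy with respect to $\Gamma$.

Formula (11) holds with the truncated operators, while under $\Gamma$ the shells are independent with laws $N(0,I+D_j)$. Let $\lambda_{j,i}$ be the eigenvalues of
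$$
(I+D_j)^{-1/2}\big((I-A_j^2)^{-1}-I\big)(I+D_j)^{-1/2},
$$
with $A_j$ truncated. They are bounded away from $-1$ and satisfy $|\lambda_{j,i}|\lesssim2^{-2j(\rho+g)}$, with deterministic constants depending on $M$. The chain rule and convexity of relative entropy give
$$
\mathrm{KL}\big(\mathrm{Law}(\widetilde u^M+\eta)\,\|\,\Gamma\big)\le\frac12\sum_j\mathbb E\sum_i\big(\lambda_{j,i}-\log(1+\lambda_{j,i})\big)\lesssim\sum_j4^j2^{-4j(\rho+g)}<\infty.
$$
Hence $\nu\ll\Gamma$.

For the converse, write $v=(x,z)$ with $x=P_jv$ and $z=(I-P_j)v$. The vector $P_j\eta$ is independent of $(u,z)$. So under $\nu$, the conditional law of $x$ given $z$ is a Gaussian convolution and has a positive density. The same is true under $\Gamma$. Up to a $\Gamma$-null set, the event $\{d\nu/d\Gamma>0\}$ therefore depends only on $z$. This holds for every $j$, so Kolmogorov's zero–one law gives this event full measure. ∎

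### C.3 Reading the velocity from the small scales

In C.3 and C.4 we assume $\rho+g_+\le1/2$. We include the noiseless case by setting $\eta=0$, $D_j=0$ and $g_+=0$.

Fix a real trigonometric polynomial $\phi$, not necessarily of mean zero, and indices $a,b\in\{1,2\}$. Let $M_j$ be the symmetric operator on the $j$-th shell defined by
$$
\langle y,M_jy\rangle=\int_{\mathbb T^2}\phi\,(\partial_a\Lambda^{-1}y)(\partial_b\Lambda^{-1}y),\qquad(M_j)_{k,q}=\phi_{k-q}\frac{k_aq_b+k_bq_a}{2|k||q|}.
$$
These operators are uniformly bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$. Put $N_j=2^{j(2-2\rho)}$ and
$$
S_J(v)=\frac1J\sum_{j<J}\frac{\langle y_j,M_jy_j\rangle-\operatorname{tr}\big(M_j(I+D_j)\big)}{N_j}.
$$

**Proposition 9.** Let $U=U[u]$, with components $U^{(1)},U^{(2)}$. Almost surely,
$$
S_J(u+\eta)\longrightarrow-c\int_{\mathbb T^2}\phi\,\big(\mathbf 1_{a=b}|U|^2+2U^{(a)}U^{(b)}\big),\qquad c=\frac{\pi}{4\epsilon^2}\int_1^2t^{1-2\rho}\,dt.
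$$

*Proof.* We treat in turn the remainder, the fluctuations and the conditional mean.

*Remainder.* Gaussian tail bounds give $|y_j|_\infty\lesssim2^{j(g_++\delta)}$ almost surely. By (8),
$$
\frac{|\langle y_j,M_jy_j\rangle-\langle\widetilde y_j,M_j\widetilde y_j\rangle|}{N_j}\lesssim\frac{|\widetilde R_j|_1\big(|y_j|_\infty+|\widetilde R_j|_\infty\big)}{N_j}\lesssim2^{j(\rho+g_+-1+2\delta)}.
$$
This tends to zero because $\delta<1/4$. So we may replace $y_j$ by $\widetilde y_j$.

*Fluctuations.* By (11), the variables
$$
N_j^{-1}\big(\langle\widetilde y_j,M_j\widetilde y_j\rangle-\operatorname{tr}(M_j\Sigma_j)\big)
$$
are martingale differences. Their conditional variances satisfy, with a deterministic constant,
$$
2N_j^{-2}\operatorname{tr}\big((M_j\Sigma_j)^2\big)\lesssim N_j^{-2}\,4^j\,2^{4jg_+}=2^{j(4\rho+4g_+-2)}\le1.
$$
By the strong law for martingales, their Cesàro means tend to zero almost surely. This includes the critical case $\rho+g_+=1/2$.

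*Conditional mean.* We have $(I-A_j^2)^{-1}-I=A_j^2+A_j^4(I-A_j^2)^{-1}$. Together with (7) and (9), this gives
$$
\operatorname{tr}\big(M_j(\Sigma_j-I-D_j)\big)=\operatorname{tr}\big(M_jA_j[U]^2\big)+o(N_j).
$$
Expand the trace on the right as
$$
\sum_{p,p'}\sum_k(M_j)_{k,\,k+p+p'}\,A_j[U]_{k+p+p',\,k+p}\,A_j[U]_{k+p,\,k},
$$
with all three indices in $I_j$. After division by $N_j$, the inner sum is $O(|U_p||U_{p'}|)$ uniformly in $j$. For fixed $p,p'$, it is a Riemann sum in $z=2^{-j}k$ and converges to
$$
-\epsilon^{-2}\phi_{-p-p'}\int_{1\le|z|<2}\frac{z_az_b\,(U_p\cdot z)(U_{p'}\cdot z)}{|z|^{2+2\beta}}\,dz.
$$
By dominated convergence we may sum these limits over $p,p'$. The claim then follows from
$$
\sum_{p,p'}\phi_{-p-p'}(U_p\cdot z)(U_{p'}\cdot z)=\int_{\mathbb T^2}\phi\,(U\cdot z)^2
$$
and the angular integral
$$
\int_{S^1}e_ae_b(U\cdot e)^2\,de=\frac\pi4\big(\mathbf 1_{a=b}|U|^2+2U^{(a)}U^{(b)}\big).\qquad∎
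$$

### C.4 Recovery and singularity

*Proof of Theorems 1(2) and 2(2).*

*Recovery.* Apply Proposition 9 with $\phi$ ranging over a countable trigonometric basis. The limits determine the matrix field $|U|^2I+2U\otimes U$, whose trace is $4|U|^2$. Hence $U\otimes U$ is almost surely a Borel function of $v$.

Let $\mathcal G$ be the Borel set of $u\in X$ whose velocity has no zero on $\mathcal L$. It is symmetric, and $\mu(\mathcal G)=1$ by Lemma 7(c). Suppose $u,u'\in\mathcal G$ have velocities with $U\otimes U=U'\otimes U'$. Then $U'=\pm U$ at each point of $\mathcal L$, and the sign is continuous there. Since $\mathcal L$ is connected and dense, $u'=\pm u$.

So $u\mapsto U\otimes U$ is injective on the Borel set of $u\in\mathcal G$ whose first nonzero real Fourier coordinate is positive. By the Lusin–Souslin theorem it has a Borel inverse on its image. Composing this inverse with the map $v\mapsto U\otimes U$ gives $\mathcal R$.

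*Singularity.* Take $\phi=1$ and sum over $a=b$. Almost surely,
$$
q_J(v):=\frac1J\sum_{j<J}\frac{|y_j|_2^2-\operatorname{tr}(I+D_j)}{N_j}\longrightarrow-4c\|U\|_{L^2}^2.\tag{12}
$$
For $h\in H$, put $h_j=\Pi_j\Lambda^sh$ and $b_J(v,h)=J^{-1}\sum_{j<J}N_j^{-1}\langle y_j,h_j\rangle$. Then
$$
q_J(v+th)=q_J(v)+2t\,b_J(v,h)+t^2\,b_J(h,h).\tag{13}
$$

Suppose that a Gaussian measure $\Gamma'$ is not singular to $\nu$. Then every Borel set of full $\nu$-measure has positive $\Gamma'$-measure. Let $h$ belong to the Cameron–Martin space of $\Gamma'$. The shifts of $\Gamma'$ by $th$ converge to $\Gamma'$ in total variation as $t\to0$. So every set of positive $\Gamma'$-measure contains three points $v-th,\ v,\ v+th$ with $t\ne0$.

Apply this to the set on which $q_J$ converges. By (13), $b_J(h,h)$ is bounded, and therefore $|h_j|_2^2\lesssim(j+1)N_j$. Using (11) and (8), we obtain
$$
\frac{\mathbb E\langle\widetilde y_j,h_j\rangle^2}{N_j^2}\lesssim\frac{(j+1)2^{2jg_+}}{N_j}\le(j+1)2^{-j},\qquad\frac{|\langle\widetilde R_j,h_j\rangle|}{N_j}\lesssim\sqrt{j+1}\;2^{j(\delta-1/2)}.
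$$
Hence the Borel linear subspace $E_h=\{v:b_J(v,h)\to0\}$ has full $\nu$-measure, and so positive $\Gamma'$-measure. By the three-point property, it contains every Cameron–Martin vector of $\Gamma'$. In particular $b_J(h,h)\to0$, and (Z) gives $\Gamma'(E_h)=1$.

By (13), $\limsup_Jq_J$ is now $\Gamma'$-almost surely invariant under each Cameron–Martin shift. By (Z), it equals a constant, possibly infinite, on a set of full $\Gamma'$-measure. By (12) and Lemma 7(b), that set is $\nu$-null. This contradicts the choice of $\Gamma'$. ∎

### C.5 Consequences

*Proof of Corollary 3.* Almost surely $|\xi_j|_2^2/|I_j|\to1$. By (7), (8) and (10), also $|\zeta_j|_2^2/|I_j|\to1$. Since $C^{1/2}(H)=H^{\alpha_2}$ and $\|u\|_{H^{\alpha_2}}^2\asymp\sum_j2^{-2jg}|\zeta_j|_2^2$, part 1 follows.

By the Feldman–Hájek theorem, $N(0,Q+C)\sim\mu_0$ if $\sum_k|k|^{-4g}<\infty$, that is, if $g>1/2$. Otherwise these two measures are singular. This gives part 2 whenever Theorem 2(1) applies. In the remaining case $g<1/2$, and Theorem 2(2) gives $\nu\perp\mu_0$.

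If $g>0$, then $|y_j|_2^2/|I_j|$ tends to infinity under $\nu$ and to $1$ under $\mu$. This proves part 3. ∎

The last two proofs use only the null-set statements established above, so they apply to the original law of the force in (2). The $L^2$ bound in the proof of Lemma 6 gives $\mathbb E\|u\|^2\le T^2\,\mathbb E\|f\|^2<\infty$.

*Proof of Theorem 4.* Let $\mu'=\varphi\mu$ and $\nu'=\mu'*\mu_0$, so that $\nu'\ll\nu$.

For part 1, write $v=(x,z)$ as in C.2. Let $p_z$ and $p_z'$ be the smooth positive conditional densities of $x$ given $z$ under $\nu$ and $\nu'$. Differentiating the Gaussian convolution gives Tweedie's formula,
$$
P_jm(x,z)=x+C\,\nabla_x\log p_z(x),
$$
and likewise for $\mu'$. If $m$ is a denoiser for both measures, then $p_z=p_z'$ for $\nu'$-almost every $z$. Hence $d\nu'/d\nu$ is almost surely a function of $(I-P_j)v$, for every $j$.

By Theorem 2(1), $\nu$ is equivalent to a product measure. Kolmogorov's zero–one law therefore gives $\nu'=\nu$. The characteristic function of $\mu_0$ has no zeros, so $\mu'=\mu$.

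For part 2, if $\varphi$ is even then $\varphi(u)=\varphi(\mathcal R(v))$ almost surely. By Bayes' formula, $\nu'$-almost surely,
$$
\mathbb E_{\mu'}[u\mid v]=\frac{\mathbb E[\varphi(u)u\mid v]}{\mathbb E[\varphi(u)\mid v]}=m(v).\qquad∎
$$

*Proof of Corollary 5.* If $\beta>3/2$, let $\psi=d\mu/d\gamma$. The density of $\mu^{(j)}$ with respect to $\gamma$ is the conditional expectation of $\psi$ given the modes $|k|<2^j$. It converges to $\psi$ in $L^1(\gamma)$ by the martingale convergence theorem.

The density of $\sqrt a\,u+\sqrt{1-a}\,w'$ is the Ornstein–Uhlenbeck semigroup applied to $\psi$ at time $-\frac12\log a$. It converges in $L^1(\gamma)$ to $\psi$ as $a\uparrow1$, and to $1$ as $a\downarrow0$.

If $\beta\le3/2$, consider the noiseless statistic $q_J$ of (12). Under $\mu$, its limit is almost surely negative, by Lemma 7(b). Under $\mu^{(j)}$, all but finitely many of its summands are independent and centered with bounded variances, so its limit is zero. Hence $\mu^{(j)}\perp\mu$. ∎
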